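\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CR}{\mathrm{CR}}
\newcommand{\MC}{\mathrm{MC}}
\newcommand{\GW}{\mathrm{GW}}
\newcommand{\Cost}{\mathrm{Cost}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Decentralized Smoothed Online Convex Optimization without Negotiation:
Exact Ratios and Max-Cut}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
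In multi-agent smoothed online convex optimization, $N$ agents on a graph pay
$\mu$-strongly convex hitting costs, quadratic switching costs, and quadratic
dissimilarity costs of weight $\beta$ on the edges. Agents that exchange messages
between seeing their costs and acting can approach the single-agent competitive
ratio $\CR_*=\frac12+\frac12\sqrt{1+4/\mu}$ on every graph. We determine what is
possible when each agent must act first and communicate afterwards. For changing
graphs of bounded degree and actions of dimension $d\ge2$, we find the exact
optimal ratio and attain it with one local proximal step per round. For a fixed
connected graph $\G$, we show that the optimal ratio divided by $\CR_*$ tends to
$1+\beta\,\MC_d(\G)/N$ as $\mu\to0$, where $\MC_d$ is the rank-$d$ relaxation of
Max-Cut. The loss is therefore given by the maximum cut for scalar actions and
by the Goemans--Williamson value in high dimension. These two cases hold for
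every $\beta$. In intermediate dimensions we assume that $\beta$ times the
minimum degree is at least two.
\end{abstract}

\section{Introduction}
This paper concerns the multi-agent form of smoothed online convex optimization
(SOCO) considered by Bhuyan, Mukherjee and Wierman \cite{BMW}. In round $t$,
agent $i$ learns a private \emph{hitting cost} $f^i_t$ and chooses
$x^i_t\in\R^d$. It also pays a \emph{switching cost} for moving, and each edge of
a graph $\G_t$ carries a \emph{dissimilarity cost} for disagreement between its
endpoints.

For one agent the optimal competitive ratio is
$\CR_*=\frac12+\frac12\sqrt{1+4/\mu}$, attained by the algorithm ROBD
\cite{GLSW}. The decentralized algorithm ACORD of \cite{BMW} approaches this
value on every graph and in every dimension. It does so by \emph{negotiating}:
after the costs of a round arrive, and before anyone acts, neighbors repeatedly
exchange tentative actions. The earlier algorithm LPC \cite{LPC} also needs the
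current costs of nearby agents.

An agent that must react at once, such as a vehicle avoiding an obstacle, has no
time for this exchange. It can tell its neighbors what happened only after it
has moved. Li, Yang, Wierman and Ren \cite{LADO} adopt this timing, but their
guarantees are relative to an expert policy that is assumed to be given. To our
knowledge, the best possible ratio under this timing has not been studied. We
therefore ask:
\begin{quote}
\emph{``How much is negotiation worth, and which property of the graph decides
this?''}
\end{quote}

\paragraph{Algorithmic Contributions.}
We introduce ANCHOR (Algorithm~\ref{alg}), in which an agent solves one
$d$-dimensional proximal problem per round and receives no message between
seeing its cost and acting. We compute its ratio on arbitrarily changing graphs
(Theorem~\ref{thm:upper}). For $d\ge2$, no algorithm with this timing does
better, even with randomization and full sharing of all past data
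(Theorem~\ref{thm:lower}).

Our main result is for a fixed graph (Theorem~\ref{thm:graph}). Under the
conditions stated there, the optimal ratio is
\[
 \Big(1+\frac{\beta\,\MC_d(\G)}{N}\Big)\frac1{\sqrt\mu}+O(\mu^{-1/4}),
 \qquad
 \MC_d(\G)=\max_{\substack{v_1,\dots,v_N\in\R^d\\ \|v_i\|=1}}\
 \frac14\sum_{(i,j)\in\mathcal E}\|v_i-v_j\|^2 .
\]
Here $\MC_1$ is the size of a maximum cut, and $\MC_N$ is its semidefinite
relaxation \cite{GW}. The semidefinite value is attained by a rule that observes
only the past actions of neighbors (Theorem~\ref{thm:local}).

\paragraph{Beyond the State of the Art.}
If negotiation is simply removed from known algorithms, by running ROBD
separately at each agent or by stopping ACORD after one step, the ratio grows to
$\Omega(1/\mu)$ (Proposition~\ref{prop:naive}). We recover the order
$1/\sqrt\mu$ with the optimal constant. The optimal ratio turns out to depend on
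the graph and on the dimension, neither of which affects $\CR_*$.

\paragraph{Analytical Contributions.}
Max-Cut enters through Thales' theorem. Suppose the offline solution has drifted
from $0$ to a point $y$, and each agent learns only one hyperplane through $y$.
The projections of $0$ onto these hyperplanes lie on the sphere with diameter
$[0,y]$, and the adversary can place them anywhere on it. A hidden rotation
makes these projections the best response (Appendix~\ref{app:lower}). For the
converse, we use a work function to keep the agents in a ball of the same size,
and we charge their excess movement to their depth inside it
(Appendix~\ref{app:graph}).

\section{Model and Preliminaries}
\subsection{An environment without negotiation}
All agents start at $x^i_0=0$. Each $f^i_t:\R^d\to[0,\infty)$ is $\mu$-strongly
convex and may be nonsmooth. If the moduli differ between agents, our upper
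bounds hold with the smallest one. As in \cite{BMW}, an edge $(i,j)$ of
$\G_t=([N],\mathcal E_t)$ costs $\frac\beta2\|A_t^{(i,j)}(x^i-x^j)\|^2$, where
$\beta>0$ and $\|A_t^{(i,j)}\|^2\le l$.

We stack actions as $x_t\in\R^{Nd}$ and put $f_t(x)=\sum_if^i_t(x^i)$. For
$P\succeq0$ we write $\ip uv_P=\ip u{Pv}$ and $\|u\|_P^2=\ip uu_P$. Let
$L_t\succeq0$ be the matrix for which $\frac12\|x\|_{L_t}^2$ is the total
dissimilarity cost in round $t$. Agent $i$ can compute the block $(L_tx)^i$ from
its own block of $x$ and those of its neighbors. The objective is
\[
 \Cost(x)=\sum_{t=1}^Tf_t(x_t)+E(x),\qquad
 E(x)=\frac12\sum_{t=1}^T\big(\|x_t-x_{t-1}\|^2+\|x_t\|_{L_t}^2\big).
\]
If all degrees are at most $\D$, then $L_t\preceq2\beta l\D\,I$, because
$\|x^i-x^j\|^2\le2\|x^i\|^2+2\|x^j\|^2$.

\begin{definition}[Negotiation-free algorithms]
An algorithm is \emph{negotiation-free} if $x^i_t$ is a measurable function of
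$f^i_t$, the graphs and matrices of rounds $1,\dots,t$, all hitting costs of
rounds $1,\dots,t-1$, and a shared random seed. It is also \emph{local} if
agents communicate only by sending vectors in $\R^d$ to their neighbors.
\end{definition}

\subsection{Performance measure}
Let $\OPT=\min_x\Cost(x)$. The competitive ratio of an algorithm is the least
$R$ such that its expected cost is at most $R\cdot\OPT$ on every instance and
for every horizon. Our upper bounds have no additive term. Our lower-bound
instances can be rescaled, so allowing one would change nothing.

Throughout, $\lambda=1/\CR_*$ and $\gamma=1-\lambda$. They satisfy
\begin{equation}\label{eq:lambda}
 \mu\gamma=\lambda^2,\qquad \mu+\lambda=\lambda/\gamma .
\end{equation}

\section{Main Results}
\subsection{The ANCHOR algorithm}
Let $\Lambda>0$ be a known bound with $L_t\preceq\Lambda I$ for all $t$. Define
$\theta\in(0,\lambda)$ and $R(\mu,\Lambda)$ by
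\begin{equation}\label{eq:theta}
 \Lambda=\frac{\lambda-\theta}{\theta}
 \bigg(1+\frac1\gamma+\frac2{\sqrt{\gamma(1-\theta)}}\bigg),
 \qquad R(\mu,\Lambda)=\frac1\theta .
\end{equation}
The root exists and is unique. Indeed,
$(\lambda-\theta)/\sqrt{1-\theta}=\sqrt{1-\theta}-\gamma/\sqrt{1-\theta}$ is
decreasing, so the expression for $\Lambda$ decreases from $\infty$ to $0$. The
algorithm uses the constants
\begin{equation}\label{eq:const}
 q=1-\theta,\quad s=\lambda-\theta,\quad \sigma=\frac s{\gamma q},\quad
 k=\sqrt{s\sigma},\quad \omega=\frac{\Lambda-k}{s+q\Lambda},\quad
 \eta=1-q\omega .
\end{equation}
Each agent keeps one extra vector, its \emph{anchor} $z^i_t$. The anchors depend
only on earlier rounds, so they can be exchanged before the costs arrive.

\begin{algorithm}[ht]
\caption{ANCHOR, as run by agent $i$, with $z^i_1=0$}\label{alg}
\begin{algorithmic}
\For{$t=1,\dots,T$}
\State Exchange anchors with the neighbors in $\G_t$ and form $(L_tz_t)^i$.
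\State Receive $f^i_t$ and immediately play
\[
 x^i_t=\argmin_{x\in\R^d}\ f^i_t(x)+\frac\theta2\|x-x^i_{t-1}\|^2
 +\frac{s+k}2\|x-z^i_t\|^2+\eta\ip{(L_tz_t)^i}{x}.
\]
\State Exchange actions with the same neighbors. With $\xi_t=x_t-z_t$, compute
block $i$ of
\[
 z_{t+1}=x_t+\frac1q\bigg[\frac k\sigma\Big(I-\frac{L_t}\Lambda\Big)\xi_t
 -\frac{L_t}{\Lambda}\,\frac{s\xi_t+q\Lambda x_t}{\Lambda-k}\bigg].
\]
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
ANCHOR is local and negotiation-free. On every instance with
$L_t\preceq\Lambda I$ for all $t$, its cost is at most
$R(\mu,\Lambda)\cdot\OPT$.
\end{theorem}

\begin{remark}\label{rem:factor}
The bracket in \eqref{eq:theta} is at least $4$ and tends to $4$ as $\mu\to0$.
Hence $R(\mu,\Lambda)\le(1+\Lambda/4)\,\CR_*$, with asymptotic equality as
$\mu\to0$. As an exact example, $\mu=\frac12$ and $\Lambda=21$ give $\CR_*=2$
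and $R(\mu,\Lambda)=9$.
\end{remark}

\subsection{Lower Bound and Exact Optimality}
\begin{theorem}\label{thm:lower}
Let $d\ge2$, $\D\ge1$ and $N\ge2\D$. For all $\mu,\beta,l>0$, every
negotiation-free algorithm has competitive ratio at least
$R(\mu,2\beta l\D)$ on changing graphs of maximum degree at most $\D$. This
holds even if the horizon and all graphs are known in advance.
\end{theorem}

So ANCHOR is optimal for this class, and sharing entire cost functions between
rounds gives no advantage over its two exchanges of vectors. Negotiation
improves the ratio by a factor of at most $1+\beta l\D/2$.

\subsection{Graph Dependence}
From now on, $\G_t=\G$ is a fixed connected graph with $N\ge2$ and minimum degree
$\D_{\min}$, and $A_t^{(i,j)}=I$. Then $L_t=L$ is $\beta$ times the Laplacian of
$\G$. We identify an $N\times N$ matrix with its tensor product with $I_d$.
Constants in $O(\cdot)$ depend only on $\G$ and $\beta$.

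Let $\CR(\G,d,\mu)$ be the infimum of the ratios of negotiation-free algorithms.
Write $\GW(\G)=\MC_N(\G)$ for the Goemans--Williamson value. The sequence $\MC_d$
is nondecreasing in $d$. It equals $\GW$ once $d\ge\sqrt{2N}$, since this
semidefinite program has an optimal solution whose rank $r$ satisfies
$r(r+1)/2\le N$ \cite{Barvinok,Pataki}.

\begin{theorem}\label{thm:graph}
Let $\Gamma_d=1+\beta\,\MC_d(\G)/N$. Suppose that at least one of the following
holds:
\[
 \text{\emph{(a)} }\beta\D_{\min}\ge2;\qquad
 \text{\emph{(b)} }d=1;\qquad
 \text{\emph{(c)} }\MC_d(\G)=\GW(\G).
\]
Then, as $\mu\to0$,
\[
 \CR(\G,d,\mu)=\frac{\Gamma_d}{\sqrt\mu}+O(\mu^{-1/4}).
\]
Without any of these assumptions,
$\Gamma_d(\CR_*-1)\le\CR(\G,d,\mu)\le(\Gamma_d+\frac12)\mu^{-1/2}+O(\mu^{-1/4})$.
\end{theorem}

\begin{remark}[Examples]
A $\D$-regular bipartite graph has $\Gamma_d=1+\beta\D/2$. For $d\ge2$, the
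complete graph of the same degree has $\Gamma_d=1+\beta(\D+1)/4$. On a triangle,
for every $\beta$, the factor lost is $1+2\beta/3$ on the line and $1+3\beta/4$
in the plane.
\end{remark}

\begin{remark}[Complexity]
For $d=1$ and $\beta=1$, the error constant is polynomial in $N$
(Lemma~\ref{lem:reduce}). The optimal ratio at an inverse-polynomial $\mu$
therefore determines the maximum cut, so computing it is NP-hard \cite{GJS}.
\end{remark}

The algorithms for cases (a) and (b) share past hitting costs among all agents.
Case (c) needs much less. By semidefinite duality \cite{DP,GW}, there are numbers
$a_i$, necessarily nonnegative, such that
\begin{equation}\label{eq:dual}
 \mathrm{diag}(a)\succeq L,\qquad \sum_ia_i=4\beta\,\GW(\G).
\end{equation}
They are computed once from the graph. For $\mu<1$, put $r=1-\mu^{1/4}$,
$h=1+\frac{2\beta\GW(\G)}{(1+r)N}$ and $\tau=\sqrt\mu/h$. Starting from $z_1=0$,
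let
\begin{equation}\label{eq:localrule}
\begin{aligned}
 x^i_t&=\argmin_x\ f^i_t(x)+\frac\tau2\Big(\|x-x^i_{t-1}\|^2
 +\frac{a_i}2\|x-z^i_t\|^2+\ip{(Lz_t)^i}x\Big),\\
 z^i_{t+1}&=x^i_t+r(x^i_t-z^i_t).
\end{aligned}
\end{equation}
An agent can reconstruct its neighbors' anchors from their past actions, so it
needs to observe nothing else.

\begin{theorem}\label{thm:local}
For every $d$ and $\beta$, rule \eqref{eq:localrule} has competitive ratio at
most $(1+\beta\,\GW(\G)/N)\mu^{-1/2}+O(\mu^{-1/4})$.
\end{theorem}

Since $\MC_1\ge0.878\,\GW$ \cite{GW}, this rule is within a factor $1.14$ of
optimal for small $\mu$, on every connected graph and in every dimension.

\subsection{Handling Agents That Take Turns}
Suppose instead that the agents act in the order $1,\dots,N$ in each round, and
that agent $i$ also knows $f^j_t$ for $j<i$. Let $W$ be the largest number of
edges between a prefix $\{1,\dots,j\}$ and its complement.

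\begin{proposition}\label{prop:turns}
For every $d$ and $\beta$, the optimal ratio with turn-taking is
$(1+\beta W/N)\mu^{-1/2}+O(\mu^{-1/4})$.
\end{proposition}

For the best order, $W$ is the cutwidth of $\G$. For the worst order, it is the
maximum cut. On an even ring the factor thus ranges from $1+2\beta/N$ to
$1+\beta$.

\section{ANCHOR vs.\ Existing Approaches}
On $\D$-regular graphs, the guarantee for ACORD uses
$K_t=\Theta(\D\log(N\D^2T^4))$ proximal steps and exchanges between the arrival
of a cost and the action \cite[Theorem 3.7]{BMW}. ANCHOR uses one proximal step
and no exchange in that interval, at the price of the factor in
Remark~\ref{rem:factor}. The direct ways of removing negotiation cost much more.

\begin{proposition}\label{prop:naive}
Let $d=1$ and $A_t^{(i,j)}=1$.
\begin{enumerate}
\item[(i)] On a single edge, separate ROBD updates
$x^i_t=\argmin_x f^i_t(x)+\frac\lambda2(x-x^i_{t-1})^2$ have ratio at least
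$\beta/\mu$.
\item[(ii)] On a $\D$-regular graph, ACORD with $K_t=1$, with each edge variable
started at the midpoint of the previous actions, has ratio at least
$4\beta^2\D^2/\mu$.
\end{enumerate}
\end{proposition}
\begin{proof}
(i) Take $f^1_t(x)=\frac\mu2x^2$ and $f^2_t(x)=\frac\mu2(x-1)^2+|x-1|$. The agents
play $(0,1)$ and pay at least $\beta/2$ per round. Playing $(1,1)$ costs
$1+\mu T/2$ in total.

(ii) Take $f^i_t(x)=\frac\mu2(x-t)^2$ for all $i$. The agents agree, and their
common action solves $\mu(t-x_t)=(\lambda+2\beta\D)(x_t-x_{t-1})$. The lag
$t-x_t$ tends to $(\lambda+2\beta\D)/\mu$, so each hitting cost tends to
$(\lambda+2\beta\D)^2/(2\mu)$. Playing $x_t=t$ costs $\frac12$ per agent and
round. In both parts, let $T\to\infty$.
\end{proof}

\section{Conclusion}
Without negotiation, the optimal ratio on changing graphs is given by
\eqref{eq:theta}. On a fixed graph its leading term is given by the rank-$d$
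relaxation of Max-Cut. Three questions remain open: whether the formula of
Theorem~\ref{thm:graph} holds when (a)--(c) all fail, whether a local algorithm
attains it when $\MC_d<\GW$, and whether Theorem~\ref{thm:lower} holds for $d=1$
at fixed $\mu$.

\appendix
\section{Performance of ANCHOR: Proof of Theorem \ref{thm:upper}}
Equation \eqref{eq:theta} says that $\theta\Lambda=s+q\sigma+2k$. Hence
$\Lambda>k$, and expanding both sides shows that
$(\Lambda-k)^2=(\sigma+\Lambda)(s+q\Lambda)$. With \eqref{eq:lambda},
\eqref{eq:const} and $q=\gamma+s$, this gives
\begin{equation}\label{eq:ids}
\begin{gathered}
 \omega^2(s+q\Lambda)=\omega(\Lambda-k)=\sigma+\Lambda,\qquad
 \eta\Lambda-k=\omega s,\\
 \mu+\lambda=\sigma+\theta/q,\qquad q+1/\sigma=q^2/s.
\end{gathered}
\end{equation}
Let $(y_t)$ be any trajectory with $y_0=0$, and set $y_{T+1}=y_T$. We use the
potential
\[
 \Phi_t=\theta\|y_t-x_{t-1}\|^2+s\|y_t-z_t\|^2 .
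\]
Fix a round, drop its index, and write $\delta=y-x$.

\paragraph{The proximal step.}
By optimality of the actions,
$-[\theta(x-x_{t-1})+(s+k)\xi+\eta Lz]\in\partial f(x)$. Strong convexity gives
\[
 2f(y)\ge2f(x)+\mu\|\delta\|^2-2\ip{\theta(x-x_{t-1})+(s+k)\xi+\eta Lz}{\delta}.
\]
Add $\|y\|_L^2$ and the expansion
\[
 \Phi_t=\theta\|x-x_{t-1}\|^2+s\|\xi\|^2+\lambda\|\delta\|^2
 +2\ip{\theta(x-x_{t-1})+s\xi}\delta .
\]
Using $\mu+\lambda=\sigma+\theta/q$, we obtain
\begin{equation}\label{eq:step}
 2f(y)+\|y\|_L^2+\Phi_t\ge
 2f(x)+\theta\|x-x_{t-1}\|^2+\theta\|x\|_L^2+\frac\theta q\|\delta\|^2+J,
\end{equation}
where
\[
 J=\sigma\|\delta\|^2-2k\ip\xi\delta+s\|\xi\|^2
 +\|x+\delta\|_L^2-\theta\|x\|_L^2-2\eta\ip{x-\xi}\delta_L .
\]

\paragraph{A sum of squares.}
Put $P=L/\Lambda$, so that $0\preceq P\preceq I$. Split the first three terms of
$J$ according to $I=(I-P)+P$. Since $k^2=s\sigma$, the part with $I-P$ is
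$\sigma\|\delta-m_0\|_{I-P}^2$, where $m_0=k\xi/\sigma$. By \eqref{eq:ids}, the
rest of $J$ equals
\begin{align*}
 &(\sigma+\Lambda)\|\delta\|_P^2+2\omega\ip{s\xi+q\Lambda x}\delta_P
 +s\|\xi\|_P^2+q\Lambda\|x\|_P^2\\
 &\qquad=s\|\xi+\omega\delta\|_P^2+q\Lambda\|x+\omega\delta\|_P^2
 \ \ge\ (\sigma+\Lambda)\|\delta-m_1\|_P^2,
 \qquad m_1=-\frac{s\xi+q\Lambda x}{\Lambda-k}.
\end{align*}
The last step is Jensen's inequality with weights proportional to $s$ and
$q\Lambda$. Apply Jensen's inequality again, in each coordinate of an eigenbasis
of $P$, to get
\begin{equation}\label{eq:J}
 J\ge\sigma\|\delta-m\|^2,\qquad m=(I-P)m_0+Pm_1=q(z_{t+1}-x_t).
\end{equation}

\paragraph{Passing to the next round.}
Let $v=y_{t+1}-x_t$, so that $y_{t+1}-y_t=v-\delta$. Then
\begin{align*}
 \|v-\delta\|^2+\frac\theta q\|\delta\|^2+\sigma\|\delta-m\|^2
 &=\theta\|v\|^2+\frac1q\|qv-\delta\|^2+\sigma\|\delta-m\|^2\\
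 &\ge\theta\|v\|^2+\frac{\|qv-m\|^2}{q+1/\sigma}=\Phi_{t+1},
\end{align*}
by Cauchy--Schwarz and \eqref{eq:ids}. Combining this with \eqref{eq:step} and
\eqref{eq:J} yields
\[
 2f_t(y_t)+\|y_t\|_{L_t}^2+\|y_{t+1}-y_t\|^2+\Phi_t-\Phi_{t+1}
 \ge2f_t(x_t)+\theta\big(\|x_t-x_{t-1}\|^2+\|x_t\|_{L_t}^2\big).
\]
Sum over $t$. Since $\Phi_1=\lambda\|y_1\|^2\le\|y_1-y_0\|^2$,
$\Phi_{T+1}\ge0$ and $f_t\ge0$, we get $\Cost(y)\ge\theta\,\Cost(x)$. \qed

\section{Lower Bounds}\label{app:lower}
\begin{lemma}\label{lem:rot}
Let $L$ be the matrix of a graph $\G$ whose edges all have
$A^{(i,j)}=\sqrt l\,I$. Let $p,y,w\in\R^{Nd}$ satisfy $y\ne0$ and
$\ip{y^i-p^i}{p^i}=0$ for every $i$. On instances in which each $\G_t$ is $\G$ or
has no edges, every negotiation-free algorithm has ratio at least
\begin{equation}\label{eq:frac}
 \frac{\|p\|^2+\|p\|_L^2+\|w-p\|^2}
 {\lambda\|y\|^2+\mu\|y-p\|^2+\|y\|_L^2+\|w-y\|^2}.
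\end{equation}
If $Ly=Lw=0$, the same holds with $\G_t=\G$ in all rounds.
\end{lemma}
\begin{proof}
Let $U$ be a Haar-random orthogonal $d\times d$ matrix, acting on each block. Take
$T=n+2$ and, for a large constant $M$,
\[
 f^i_t(x)=\begin{cases}
 \frac\mu2\|x\|^2,&t\le n,\\[2pt]
 \frac\mu2\|x-Up^i\|^2+M\,|\ip{x-Up^i}{Up^i}|,&t=n+1,\\[2pt]
 \frac\mu2\|x-Uw^i\|^2+M\,\|x-Uw^i\|,&t=n+2.
 \end{cases}
\]
The graph is $\G$ in round $n+1$ and has no edges otherwise. For the last
assertion it is $\G$ throughout, which changes neither trajectory cost computed
below. The graphs and the horizon do not depend on $U$.

\emph{Online cost.} Let $\bar x=(0,\dots,0,p,w)$. Then $2E(\bar x)$ is the
numerator of \eqref{eq:frac}. Let $g^i_t$ be the blocks of $\nabla E(\bar x)$.
The function $E$ is convex and invariant under $U$, so
\[
 \Cost(x)\ge E(\bar x)+\sum_{i,t}
 \Big(f^i_t(x^i_t)+\ip{Ug^i_t}{x^i_t-U\bar x^i_t}\Big).
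\]
We may assume that the expected cost is finite, so all terms are integrable. We
show that every summand has nonnegative mean.

For $t\le n$, the action is independent of $U$, and $\mathbb E\,U=0$. For
$t=n+2$, it suffices that $M\ge\|g^i_t\|$.

For $t=n+1$, write $g^i_t=\alpha p^i+g'$ with $g'\perp p^i$. Let $S$ be the
orthogonal map that fixes $p^i$ and negates its orthogonal complement. The action
$x^i_t$ depends on $U$ only through $Up^i$. Replacing $U$ by $US$ therefore
preserves both the law of $U$ and the vector $x^i_t-Up^i$, while it negates
$Ug'$. So $g'$ contributes zero in expectation. The remaining term
$\alpha\ip{Up^i}{x^i_t-Up^i}$ is dominated by the hitting cost once
$M\ge|\alpha|$. Hence $\mathbb E\,\Cost(x)\ge E(\bar x)$.

\emph{Offline cost.} Play $\gamma^{n+1-t}Uy$ in rounds $1\le t\le n+1$, and then
$Uw$. The terms containing $M$ vanish. Twice the sum of the hitting costs through
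round $n$ and the switching costs through round $n+1$ is at most
\[
 \Big(\gamma^{2n}+\frac{\lambda^2+\mu\gamma^2}{1-\gamma^2}\Big)\|y\|^2
 =(\gamma^{2n}+\lambda)\|y\|^2,
\]
by \eqref{eq:lambda}. So for every $U$, $2\,\OPT$ is at most the denominator of
\eqref{eq:frac} plus $\gamma^{2n}\|y\|^2$. Choose $U$ for which the algorithm's
expected cost is at least $E(\bar x)$, and let $n\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Let $\Lambda=2\beta l\D$. Place $K_{\D,\D}$ on $2\D$ agents, and give all other
agents zero vectors and no edges. Let $\chi_i=\pm1$ indicate the side of agent
$i$. The constant vector and $\chi$ are eigenvectors of $L$ with eigenvalues $0$
and $\Lambda$. With $a=\sqrt{\omega\sigma/k}$, define in the first two coordinates
\[
 p^i=(a,\ \omega\chi_i),\qquad \delta^i=(ka/\sigma,\ -\chi_i),\qquad
 y=p+\delta,\qquad w=p+\delta/q .
\]
Then $\ip{p^i}{\delta^i}=0$ and
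$\|w-y\|^2-\theta\|w-p\|^2=-\frac\theta q\|\delta\|^2$. By \eqref{eq:ids}, the
denominator of \eqref{eq:frac} minus $\theta$ times its numerator is
\begin{align*}
 &s\|p\|^2+\sigma\|\delta\|^2+q\|p\|_L^2+2\ip p\delta_L+\|\delta\|_L^2\\
 &\qquad=2\D\big[2sa^2+\omega^2(s+q\Lambda)+(\sigma+\Lambda)-2\omega\Lambda\big]
 =2\D\big[2\omega k+2\omega(\Lambda-k)-2\omega\Lambda\big]=0 .
\end{align*}
So \eqref{eq:frac} equals $1/\theta$. \qed

\subsection{Lower bounds for a fixed graph}
Let the unit vectors $v_i$ attain $\MC_d(\G)$, and fix a unit vector $e$. Take
$y^i=w^i=e$ and $p^i=(e+v_i)/2$. Then $\ip{e-p^i}{p^i}=0$ and
$\|p^i\|^2+\|e-p^i\|^2=1$. The numerator of \eqref{eq:frac} is $N+\beta\MC_d(\G)$.
The denominator is at most $N(\lambda+\mu)=N/(\CR_*-1)$. Thus
\[
 \CR(\G,d,\mu)\ge\Gamma_d(\CR_*-1)\ge\Gamma_d\big(\mu^{-1/2}-\tfrac12\big).
\]

For Proposition~\ref{prop:turns}, keep $y$ and $w$. Take $p^i=0$ on a prefix
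attaining $W$, and $p^i=e$ elsewhere. Even with turn-taking, the action of agent
$i$ in round $n+1$ depends on $U$ only through $Up^i$. The proof of
Lemma~\ref{lem:rot} therefore applies, and it gives $(1+\beta W/N)(\CR_*-1)$.

\section{Upper Bounds for a Fixed Graph}\label{app:graph}
\subsection{Reduction to a common work function}
We use a standard fact. If $\phi$ is $a$-strongly convex, then
$u\mapsto\min_x\phi(x)+\frac b2\|x-u\|^2$ is differentiable and
$(1/a+1/b)^{-1}$-strongly convex, with the same minimum and minimizer as $\phi$.

Let $\epsilon$ be the smallest positive eigenvalue of $L$. Define
\begin{gather*}
 \tilde f^i_t(u)=\min_x f^i_t(x)+\frac\epsilon2\|x-u\|^2,\qquad
 F_t=\sum_i\tilde f^i_t,\\
 V_1(u)=\frac N2\|u\|^2,\qquad
 V_{t+1}(u)=\min_v\ (V_t+F_t)(v)+\frac N2\|u-v\|^2 .
\end{gather*}
These are nonnegative functions on $\R^d$. Every agent can compute $V_t$ before
round $t$.

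Each $\tilde f^i_t$ is $\tilde\mu$-strongly convex, where
$1/\tilde\mu=1/\mu+1/\epsilon$. Let $\tilde\lambda$ be the value of $\lambda$ for
the modulus $\tilde\mu$, and put $\kappa=N\tilde\lambda$. By \eqref{eq:lambda},
$1/(\tilde\lambda+\tilde\mu)+1=1/\tilde\lambda$. So by induction every $V_t$ is
$\kappa$-strongly convex.

Let $m_t$ and $c_t$ be the minimum and minimizer of $V_t$, and put
$\Delta_t=m_{t+1}-m_t\ge0$. Note that $V_t+F_t$ has minimum $m_{t+1}$ at
$c_{t+1}$. We claim that
\begin{equation}\label{eq:work}
 \sum_t\Delta_t=m_{T+1}\le\OPT .
\end{equation}
Indeed, $m_{T+1}$ is the least value of
$\sum_t\big(F_t(u_t)+\frac N2\|u_t-u_{t-1}\|^2\big)$ with $u_0=0$. Take $u_t$ to be
the average of the blocks of an optimal $y_t$. Since $\G$ is connected,
\[
 F_t(u_t)\le f_t(y_t)+\frac\epsilon2\sum_i\|y^i_t-u_t\|^2
 \le f_t(y_t)+\frac12\|y_t\|_L^2 .
\]
Also $N\|u_t-u_{t-1}\|^2\le\|y_t-y_{t-1}\|^2$, which proves \eqref{eq:work}.

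In each algorithm below, agent $i$ first selects a point $u^i_t$. It then plays
the point $x^i_t$ that attains the minimum defining $\tilde f^i_t(u^i_t)$.

\begin{lemma}\label{lem:reduce}
Let $S\ge0$ be a constant. Suppose there are numbers $n^i_t$ and $e^i_t$ such
that, for all $i$ and $t$,
\begin{enumerate}
\item[(i)] $\tilde f^i_t(u^i_t)\le\Delta_t$;
\item[(ii)] $V_t+F_t\ge n^i_t+\frac\kappa2\|\cdot-u^i_t\|^2$ and
$V_t(u^i_t)\le n^i_t+e^i_t$;
\item[(iii)] $\sum_ie^i_t+\frac\kappa2\|u_t\|_L^2\le S\Delta_t$.
\end{enumerate}
Then the competitive ratio is at most $(1+S/N)\mu^{-1/2}+O(\mu^{-1/4})$. For
$\mu\le1$ and fixed $\beta$, the implied constant is polynomial in $N$ and $S$.
\end{lemma}
\begin{proof}
Let $1/\kappa'=1/\kappa+1/N$. By (ii),
$V_{t+1}\ge n^i_t+\frac{\kappa'}2\|\cdot-u^i_t\|^2$. This also holds for $t=0$,
with $n^i_0=0$ and $u^i_0=0$. Hence
\[
 \frac{\kappa'}2\|u^i_t-u^i_{t-1}\|^2\le V_t(u^i_t)-n^i_{t-1}
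 \le n^i_t-n^i_{t-1}+e^i_t .
\]
Sum over $i$ and $t$, and use $n^i_T\le m_{T+1}$, $\kappa'\le\kappa$, (iii) and
\eqref{eq:work}. This gives $\kappa'E(u)\le(N+S)\,\OPT$, that is,
\[
 E(u)\le(1+1/\tilde\lambda)(1+S/N)\,\OPT .
\]
By (i), $\sum_t\big(f_t(x_t)+\frac\epsilon2\|x_t-u_t\|^2\big)\le N\cdot\OPT$.
Therefore
\[
 E(x-u)\le\frac{4+\|L\|}2\sum_t\|x_t-u_t\|^2\le C_0\,\OPT,
 \qquad C_0=\frac{(4+\|L\|)N}\epsilon .
\]
Since $\sqrt E$ is a norm, the ratio is at most
\[
 N+\Big(\sqrt{(1+1/\tilde\lambda)(1+S/N)}+\sqrt{C_0}\Big)^2 .
\]
Finally, $1/\tilde\lambda\le\mu^{-1/2}+\epsilon^{-1/2}+1$. A connected graph has
$\epsilon\ge\beta/N^2$ and $\|L\|\le\beta N$.
\end{proof}

\subsection{Theorem \ref{thm:graph}(a) and the unconditional bound}
Agent $i$ selects
\[
 u^i=\argmin_u\ V_t(u)+\tilde f^i_t(u)+\frac\kappa2\|u-c_t\|^2 .
\]
The function $\psi^i=V_t+\tilde f^i_t-m_t-\frac\kappa2\|\cdot-c_t\|^2$ is convex,
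and $\psi^i\ge\tilde f^i_t\ge0$. Put $e^i=\frac12\psi^i(u^i)$. The point $u^i$
minimizes the $2\kappa$-strongly convex function
$\psi^i+\kappa\|\cdot-c_t\|^2$. So for every $y\in\R^d$,
\begin{equation}\label{eq:key}
 \psi^i(y)+\kappa\|y-c_t\|^2\ge2e^i+\kappa\|u^i-c_t\|^2+\kappa\|y-u^i\|^2 .
\end{equation}
Since $F_t\ge\tilde f^i_t$, we also have
\begin{equation}\label{eq:dom}
 (V_t+F_t)(y)-m_t\ge\psi^i(y)+\frac\kappa2\|y-c_t\|^2 .
\end{equation}

As $\psi^i\ge0$, the right side of \eqref{eq:dom} is at least half the left side
of \eqref{eq:key}. This proves the first part of (ii), with
$n^i=m_t+e^i+\frac\kappa2\|u^i-c_t\|^2$. The second part holds because
$V_t(u^i)+\tilde f^i_t(u^i)=n^i+e^i$.

Now take $y=c_{t+1}$ and put $b^i=u^i-\frac12(c_t+c_{t+1})$. The parallelogram law
gives $\|u^i-c_t\|^2+\|y-u^i\|^2=2\|b^i\|^2+\frac12\|y-c_t\|^2$. So \eqref{eq:key}
and \eqref{eq:dom} yield
\[
 \Delta_t\ge2e^i+2\kappa\|b^i\|^2 .
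\]
This implies (i), since $\tilde f^i_t(u^i)\le2e^i$. With
$\rho^2=\Delta_t/(2\kappa)$, it also gives $\|b^i\|\le\rho$ and
$e^i\le\kappa(\rho^2-\|b^i\|^2)$. Hence
\begin{equation}\label{eq:ball}
 \sum_ie^i+\frac\kappa2\|u\|_L^2\le\frac\kappa2\bigg[
 \sum_i2\big(\rho^2-\|b^i\|^2\big)
 +\beta\sum_{(i,j)\in\mathcal E}\|b^i-b^j\|^2\bigg].
\end{equation}

As a function of a single $b^i$, the bracket has Hessian $2(\beta\deg i-2)I$.
Under (a) it is convex in each $b^i$. We can therefore move the $b^i$ to the
sphere of radius $\rho$, one at a time, without decreasing it. On the sphere it
is at most $4\rho^2\beta\MC_d(\G)$. So (iii) holds with $S=\beta\MC_d(\G)$, and
Lemma~\ref{lem:reduce} proves case (a).

In general, replace the coefficient $2$ of the $i$th term in the bracket by
$\min\{2,\beta\deg i\}$. This restores convexity in each $b^i$ and lowers the
bracket by at most $2N\rho^2$. So (iii) holds with $S=\beta\MC_d(\G)+N/2$, which
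proves the unconditional bound. \qed

\subsection{Theorem \ref{thm:graph}(b)}
Let $u^i$ minimize $V_t+\tilde f^i_t$, let $n^i\in[m_t,m_{t+1}]$ be the minimum,
and put $e^i=0$. Conditions (i) and (ii) follow from nonnegativity and strong
convexity. We claim that $\frac\kappa2(u^i-u^j)^2\le\Delta_t$ for all $i,j$.

If both points lie on the same side of $c_t$, the claim follows from
$\frac\kappa2(u^i-c_t)^2\le n^i-m_t\le\Delta_t$ and the same bound for $j$.
Otherwise, say $u^i=c_t+a$ and $u^j=c_t-b$ with $a,b>0$. Then
$(\tilde f^i_t)'(u^i)=-V_t'(u^i)\le-\kappa a$. It follows that
$\tilde f^i_t(c_t+v)\ge\kappa a(a-v)$, by convexity for $v\le a$ and by
nonnegativity for $v>a$. In the same way,
$\tilde f^j_t(c_t+v)\ge\kappa b(b+v)$. Therefore
\[
 \Delta_t\ge\kappa\min_v\Big[\frac{v^2}2+a(a-v)+b(b+v)\Big]=\frac\kappa2(a+b)^2,
\]
which proves the claim.

All the $u^i$ thus lie in an interval of length $\sqrt{2\Delta_t/\kappa}$. The
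convex function $\|u\|_L^2$ is largest when every $u^i$ is an endpoint. So (iii)
holds with $S=\beta\MC_1(\G)$. \qed

\subsection{Proposition \ref{prop:turns}}
Let $u^i$ minimize $V_t+\sum_{j\le i}\tilde f^j_t$, let $n^i$ be the minimum, and
put $e^i=0$. Then $m_t\le n^1\le\dots\le n^N=m_{t+1}$, and (i) and (ii) hold as
before. For $i<j$, strong convexity gives
$\frac\kappa2\|u^i-u^j\|^2\le n^j-n^i$. When we sum over edges, each increment
$n^{j+1}-n^j$ is counted at most $W$ times. So (iii) holds with $S=\beta W$. \qed

\section{The Local Rule: Proof of Theorems \ref{thm:local} and
\ref{thm:graph}(c)}
Case (c) follows from Theorem~\ref{thm:local} and the lower bound in
Appendix~\ref{app:lower}. We now prove Theorem~\ref{thm:local}.

Let $y$ be optimal offline, and put $\delta_t=y_t-x_t$ and $\xi_t=x_t-z_t$, with
$\delta_0=\xi_0=0$. Write $\dot v_t=v_t-v_{t-1}$, $X=2E(x)$, $Y=2E(y)$ and
$\nu=1-r=\mu^{1/4}$. Let $Q=\mathrm{diag}(a)-L\succeq0$. The letter $C$ denotes
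constants that depend only on $\G$ and $\beta$.

The optimality condition in \eqref{eq:localrule} reads
$-\frac\tau2(2\dot x_t+Lx_t+Q\xi_t)\in\partial f_t(x_t)$. Hence
\begin{equation}\label{eq:loc1}
 2\sum_tf_t(y_t)\ge2\sum_tf_t(x_t)+\mu\sum_t\|\delta_t\|^2+\tau Z,
 \qquad Z=-\sum_t\ip{2\dot x_t+Lx_t+Q\xi_t}{\delta_t}.
\end{equation}
Put $w_t=\delta_t-r\xi_t=y_t-z_{t+1}$, so that $w_0=0$. We have
$\delta_t+\dot x_t=\delta_{t-1}+\dot y_t$ and
$\delta_t+\xi_t=w_{t-1}+\dot y_t$. Expanding squares gives
\begin{align*}
 -2\ip{\dot x_t}{\delta_t}
 &=\|\dot x_t\|^2+\|\delta_t\|^2-\|\delta_{t-1}+\dot y_t\|^2,\\
 -\ip{x_t}{\delta_t}_L&=\|x_t\|_L^2-\ip{x_t}{y_t}_L,\\
 -\ip{\xi_t}{\delta_t}_Q
 &=\frac{\|w_t\|_Q^2-\|w_{t-1}+\dot y_t\|_Q^2}{2(1+r)}+\frac\nu2\|\xi_t\|_Q^2 .
\end{align*}
Sum these identities over $t$. The squares of $\delta_t$ and $w_t$ telescope, and
$\sum_t\ip{x_t}{y_t}_L\le\sqrt{XY}$. The terms that contain $\xi$ satisfy
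\[
 \frac\nu2\|\xi_{t-1}\|_Q^2+\frac r{1+r}\ip{\xi_{t-1}}{\dot y_t}_Q
 \ge-\frac{\|\dot y_t\|_Q^2}{8\nu}.
\]
With $H=I+\frac{Q}{2(1+r)}$, we obtain
\begin{equation}\label{eq:loc2}
 Z\ge X+\|\delta_T\|^2-2\sum_t\ip{\delta_{t-1}}{H\dot y_t}-\sqrt{XY}-CY/\nu .
\end{equation}

Let $\Pi$ replace every block by the average of the blocks, and let
$\Pi^\perp=I-\Pi$. By \eqref{eq:dual} and $L\Pi=0$, we have $\Pi H\Pi=h\Pi$. Thus
\[
 H=h\Pi+\Pi^\perp H+B,\qquad B=\Pi H\Pi^\perp .
\]
Since $\G$ is connected, $\sum_t\|\Pi^\perp v_t\|^2\le C\,E(v)$ for every
trajectory $v$. Also $\sqrt{2E(\delta)}\le\sqrt X+\sqrt Y$. Cauchy--Schwarz and,
in the second line, summation by parts give
\begin{align*}
 \sum_t\ip{\delta_{t-1}}{\Pi^\perp H\dot y_t}&\le C(\sqrt{XY}+Y),\\
 \sum_t\ip{\delta_{t-1}}{B\dot y_t}
 =\ip{\delta_T}{By_T}-\sum_t\ip{\dot\delta_t}{By_t}
 &\le\tfrac12\|\delta_T\|^2+C(\sqrt{XY}+Y).
\end{align*}
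Insert these bounds in \eqref{eq:loc2} and use $\sqrt{XY}\le\nu X+Y/\nu$:
\[
 Z\ge(1-C\nu)X-2h\sum_t\ip{\delta_{t-1}}{\Pi\dot y_t}-CY/\nu .
\]
Because $\tau h=\sqrt\mu$, we have
$2\tau h\sum_t\ip{\delta_{t-1}}{\Pi\dot y_t}\le\mu\sum_t\|\delta_t\|^2+Y$ and
$\tau/\nu\le\nu$. So \eqref{eq:loc1} becomes
\[
 2\sum_tf_t(y_t)+(1+C\nu)Y\ge2\sum_tf_t(x_t)+\tau(1-C\nu)X .
\]
For small $\mu$, the ratio is therefore at most
$\frac{1+C\nu}{1-C\nu}\,h\,\mu^{-1/2}$. Finally, $h=1+\beta\,\GW(\G)/N+O(\nu)$.
\qed

\section{Related Works}
\subsection{Single-agent SOCO}
The value $\CR_*$ is due to Goel, Lin, Sun and Wierman \cite{GLSW}. Our proof of
Theorem~\ref{thm:upper} extends their potential argument, and
Lemma~\ref{lem:rot} builds on their instance, in which a long quiet period
precedes a steep cost. He, Yang, Jiang and Zhang \cite{HYJZ} recently found the
exact dimension-free ratio for one agent with convex costs of quadratic growth.
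Work functions come from the study of metrical task systems \cite{BLS}.

\subsection{Multi-agent SOCO}
We take the cost model from \cite{BMW}, and the timing agrees with that of
\cite{LADO}. Part (i) of Proposition~\ref{prop:naive} refines the $\Omega(\beta)$
bound in \cite[Appendix I]{BMW}. Lin et al.\ \cite{LPC} prove upper and lower
bounds for smooth costs in terms of a prediction window and a communication
radius. Those bounds hide polynomial factors in the cost parameters, and the
upper bound requires the window and the radius to be large enough. Work on
decentralized online learning, such as \cite{YYJWZ}, measures regret and has no
dissimilarity cost.

\subsection{Team decisions and semidefinite programming}
Negotiation-free algorithms follow the one-step delayed sharing pattern of
decentralized control \cite{Wits}. The first-order argument in
Lemma~\ref{lem:rot} is Radner's stationarity condition for convex teams
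\cite{Radner}. Worst-case quadratic teams are studied in \cite{GBR}, and
competitive analysis of one-shot decisions with distributed information appears
in \cite{PY}. The rank-constrained relaxations $\MC_d$ belong to the family
studied in \cite{BOV}, and a similar dependence on dimension occurs in nonlocal
games \cite{BBT}. The anchor update in \eqref{eq:localrule} is a damped
reflection, as in Peaceman--Rachford splitting \cite{LM}.

\end{document}
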